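# Sharp Degree Limits for the Homogeneous Upgrade of Linear Distributed Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Polyakov, Wang and Zheng upgrade a linear distributed observer, for a quasilinear plant with nilpotent linear part, to a homogeneous one whose degree $\mu$ is close enough to zero. We determine how close, in the worst case. Let $\nu$ be the coupling gain and $1/Z$ the least entry of the normalized left null vector of the Laplacian. For a fixed plant and linear design, on every strongly connected digraph and for $\nu\ge\nu_0Z^8$, the upgrade converges whenever $|\mu|\le c/(\ln Z+\sqrt{\ln\nu})$. Examples for both signs of $\mu$ show that neither term can be reduced in order. In particular, strong coupling can destabilize the observer. For the fixed-time observer of the same authors, we give a design that satisfies their matrix inequalities and has a periodic error for every pair of degrees. Finally, a modified upgrade has a degree range independent of the graph and of the coupling gain, provided that this gain is large and the Hölder constant is small.

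*Key words:* Distributed observer, generalized homogeneity, Hölder condition, finite-time stability, fixed-time stability, lower bound.

## 1 Introduction

A linear distributed observer can be tuned in two stages. One chooses a centralized Luenberger gain and splits it among the sensors, and then couples the local estimates strongly enough (Kim et al. (2016); see Han et al. (2019) for a related design). The network then follows the average of its node dynamics (Lee and Shim (2020)), and every sufficiently large coupling gain works.

Homogeneity turns exponential convergence into finite-time convergence. By continuity, linear gains remain stabilizing for degrees near zero (Bhat and Bernstein (2005), Perruquetti et al. (2008)), so a tuned observer can be upgraded without retuning (Wang et al. (2021)). Silm et al. (2020) use homogeneity for distributed estimation of linear plants. Li et al. (2024) upgrade the two-stage design and admit Hölder nonlinearities. Their degree $\mu$ sets the admissible Hölder exponents, but its range is not quantified. Their proof absorbs a remainder of order $\nu|\mu|$, where $\nu$ is the coupling gain, into a fixed decay margin.

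Degrees far from zero are attainable when the gains are designed for the degree. See Andrieu et al. (2008) for centralized observers and Aldana-López (2026) for sliding-mode algorithms on undirected graphs. Those results do not say how far a given linear design can be upgraded. The closest work on the mechanism is Lee et al. (2022), who show, for scalar agents on undirected graphs, that node-wise nonlinear coupling replaces the average by a nonlinear mean. We know of no earlier matching bounds on the degree in terms of the network and the coupling gain.

Keep the plant and the linear design fixed, and let $1/Z$ be the least stationary weight of a node. For $\nu\ge\nu_0Z^8$, we prove that the upgrade works if
$$|\mu|\le \frac{c}{\ln Z+\sqrt{\ln\nu}},$$
and that both terms are needed in the worst case. With $\nu=\nu_0Z^8$, the worst-case range on $N$ nodes has order $1/\ln N$ on balanced graphs, $1/N$ on digraphs of in-degree at most two, and $1/(N\ln N)$ on general digraphs. Two changes to the upgrade remove both restrictions on the degree.

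We also show that the fixed-time theorem of Li et al. (2024, Section 5.2) fails as stated, and we give a sufficient condition to replace it for linear plants. Seeber (2020) gave counterexamples to other finite- and fixed-time designs.

Section 2 collects facts on graphs and dilations. Section 3 states the problem, and Section 4 explains the mechanism and proves a synchronization estimate. Section 5 contains the main results. Longer calculations are in the appendices.

*Notation.* $|\cdot|$ is the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm. Given $P\succ0$, we write $\langle x,y\rangle=x^\top Py$ and $\|x\|=\langle x,x\rangle^{1/2}$. Gradients and operator norms refer to this inner product. We set $t_+=\max\{t,0\}$, $\lceil t\rfloor^\alpha=|t|^\alpha\operatorname{sign}t$, and $r^Q=\exp(Q\ln r)$ for a matrix $Q$. The letter $K$ denotes positive constants independent of the graph, $\nu$ and $\mu$, and $a\asymp b$ means $a/K\le b\le Ka$. Stability statements concern all Carathéodory solutions. ISS stands for input-to-state stable.

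## 2 Preliminaries

### 2.1 Graph Theory

All graphs are strongly connected and have $N\ge2$ nodes. We put $a_{ij}=1$ if node $i$ receives from node $j\neq i$, and $a_{ij}=0$ otherwise. The Laplacian is $(\mathcal Lh)_i=\sum_ja_{ij}(h_i-h_j)$. Its positive left null vector $\zeta$ is normalized by $\sum_i\zeta_i=1$, and
$$Z=1/\min_i\zeta_i\ge N .$$
For any vectors $h_1,\dots,h_N$,
$$\sum_{i,j}\zeta_ia_{ij}(h_j-h_i)=0,\qquad \sum_{i,j}\zeta_ia_{ij}\|h_j-h_i\|^2\ge Z^{-2}\max_{i,j}\|h_i-h_j\|^2. \tag{1}$$
The identity restates $\zeta^\top\mathcal L=0$. The inequality is Cauchy–Schwarz along a path of length less than $N$.

**Lemma 1.** *We have $\max_{i,j}\|h_i-h_j\|\le Z^2\max_i\|(\mathcal Lh)_i\|$.*

**Proof.** By projection it suffices to treat scalars. Let $D=\max|h_i-h_j|$, and shift $h$ so that $|h_i|\le D/2$. The identity in (1), applied to $h_i^2$, gives
$$\sum_i\zeta_ih_i(\mathcal Lh)_i=\tfrac12\sum_{i,j}\zeta_ia_{ij}(h_i-h_j)^2\ge \frac{D^2}{2Z^2}.$$
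The left side is at most $\frac D2\|\mathcal Lh\|_\infty$. ∎

The next lemma uses a corrector, as in the perturbed test function method (Evans (1989)).

**Lemma 2.** *Let $\xi:[t_0,t_1]\to\mathbb R^N$ be absolutely continuous, $b\in\mathbb R$, and $\zeta^\top\eta\ge0$. Suppose that, for almost all $t$ and every $i$, the inequality $-(\mathcal L\xi)_i\le\eta_i$ implies $\dot\xi_i\le b$. Then*
$$\max_i\xi_i(t)\le\max_i\xi_i(t_0)+b(t-t_0)+2Z^2\|\eta\|_\infty .$$

**Proof.** Solve $-\mathcal Lh=\eta-(\zeta^\top\eta)\mathbf 1$. At an index maximizing $\xi_i-h_i$ we have $-(\mathcal L\xi)_i\le-(\mathcal Lh)_i\le\eta_i$. Hence $\max_i(\xi_i-h_i)$ has derivative at most $b$ almost everywhere. Lemma 1 bounds the oscillation of $h$. ∎

### 2.2 Generalized Homogeneity

Given a diagonal matrix $G_0$ and a degree $\mu$, put
$$G=I+\mu G_0,\quad \mathbf d(s)=\exp(sG),\quad \bar{\mathbf d}(s)=\exp(\mu s)\mathbf d(s),\quad \delta=|\mu|(1+\|G_0\|).$$
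Except in Theorem 4, we assume $\delta\le1/50$. The generators of both dilations are within $\delta$ of $I$. Thus, for $\mathbf D\in\{\mathbf d,\bar{\mathbf d}\}$,
$$\exp(s-\delta|s|)\|x\|\le\|\mathbf D(s)x\|\le\exp(s+\delta|s|)\|x\|. \tag{2}$$
The canonical homogeneous norm is defined by $\|\mathbf d(s)z\|_{\mathbf d}=\exp(s)$ for $\|z\|=1$, and $\|0\|_{\mathbf d}=0$. By (2),
$$\big|\ln\|x\|_{\mathbf d}-\ln\|x\|\big|\le2\delta\big|\ln\|x\|\big|. \tag{3}$$
If $r_1,\dots,r_n$ are the diagonal entries of $G$, comparison on the unit sphere gives
$$\|x\|_{\mathbf d}\asymp\max_l|x_l|^{1/r_l}. \tag{4}$$

On stacked vectors, dilations act node by node. A vector field is homogeneous of degree $\mu$ if $f(\mathbf d(s)e)=\bar{\mathbf d}(s)f(e)$. We say that such a field has an *escaping ray* if
$$f(e)=(\lambda G+\mathrm i\varpi)e\quad\text{for some } e\ne0,\ \lambda>0. \tag{5}$$
Here either $\varpi=0$, or the state space is complex and $f$ commutes with multiplication by unit complex numbers.

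Under (5), $\exp(\sigma(t)(\lambda G+\mathrm i\varpi))e$ is a solution whenever $\dot\sigma=\exp(\mu\lambda\sigma)$. So there are unbounded solutions starting arbitrarily near the origin. For $\mu>0$ they blow up in finite time.

## 3 Problem Statement

The plant and its sensors are
$$\dot x=Ax+Bu+\gamma(t,x)+q_x,\qquad y_i=C_ix+q_{y,i},\quad i=1,\dots,S, \tag{6}$$
where $x\in\mathbb R^n$, $\gamma$ is continuous, and $q=(q_x,q_y)$ is bounded. Let $C$ stack the matrices $C_i$. Nodes $S+1,\dots,N$, if there are any, only relay estimates.

**Assumption 1.** *The pair $(A,C)$ is observable, and there is a matrix $G_0$ with*
$$AG_0-G_0A=A,\qquad CG_0=0. \tag{7}$$

This is the case $L_0=0$ of Li et al. (2024), with the sign convention used in their proofs. It gives $CA^jG_0=jCA^j$. Hence $A$ is nilpotent, and $G_0$ is diagonalizable with nonnegative integer eigenvalues. We use coordinates in which $G_0$ is diagonal.

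A *design* consists of $A$, $G_0$, the matrices $C_i$, gains $\bar H_i$, a matrix $P\succ0$ and a number $\rho>0$ such that
$$PF+F^\top P+2\rho P\prec0,\qquad F=A+\sum_{i\le S}\bar H_iC_i . \tag{8}$$
For relays we set $C_i=0$ and $\bar H_i=0$. The upgraded observer of Li et al. (2024) is
$$\dot{\hat x}_i=A\hat x_i+Bu+\gamma(t,\hat x_i)+g(|\omega_i|)H_i\omega_i+\nu\phi(\theta_i), \tag{9}$$
where
$$H_i=\frac{\bar H_i}{\zeta_i},\quad \omega_i=C_i\hat x_i-y_i,\quad \theta_i=\sum_ja_{ij}(\hat x_j-\hat x_i),$$
$$g(r)=r^{\mu(G_0+I)},\qquad \phi(\theta)=\|\theta\|_{\mathbf d}^\mu\theta .$$
Both corrections are zero at zero, and $\mu=0$ gives the linear observer.

For small $|\mu|$, inequality (8) implies their plant inequalities. They also impose an inequality on the graph. It holds for connected undirected graphs, and our positive results do not need it.

The nonlinearity satisfies
$$\big\|\mathbf d(-\ln\|v\|_{\mathbf d})\big(\gamma(t,x+v)-\gamma(t,x)\big)\big\|\le\tau\|v\|_{\mathbf d}^\mu\qquad(v\neq0). \tag{10}$$
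Their Hölder condition, applied with only one node in error, implies (10) with $\tau<\rho/3$.

With $e_i=\hat x_i-x$ and $\Gamma_i=\gamma(t,\hat x_i)-\gamma(t,x)$, the error equation is
$$\dot e_i=f_i+\nu\phi(\theta_i),\qquad f_i=Ae_i+\Gamma_i-q_x+\zeta_i^{-1}g(|\omega_i|)\bar H_i\omega_i , \tag{11}$$
where $\theta_i=-(\mathcal Le)_i$ and $\omega_i=C_ie_i-q_{y,i}$.

We have three aims:

- to find the order of the largest range of degrees for which (11) is guaranteed to be stable;
- to answer the same question for the fixed-time observer, which combines two degrees;
- to modify (9) so that the range depends on the design alone.

## 4 Basic Idea of the Analysis

We begin with an informal explanation. Freeze the scalar gains $c_i=\nu\|\theta_i\|_{\mathbf d}^\mu$. The coupling then preserves the average with weights proportional to $\zeta_i/c_i$. So the network reproduces $F$ when the $c_i$ are nearly equal, and two effects can separate them.

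First, a sensor injects a signal of size $1/\zeta_i$, which its coupling term must balance. This changes $c_i$ by a factor of about $\zeta_i^{-\mu}$.

Second, the disagreements have size about $1/\nu$. The homogeneous norm raises different coordinates to powers that differ by order $\mu$, and $c_i$ involves a further power $\mu$. Nodes that disagree in different coordinates therefore have gains in a ratio of about $\nu^{\mu^2}$.

To show that nothing else restricts the degree, we need fast synchronization on an arbitrary digraph. In general $\phi$ is not a gradient, but it converts one gradient into another.

**Lemma 3.** *For $|\mu|$ small enough, depending only on $G_0$ and $P$, there are $U,W\in C^1(\mathbb R^n)$ such that:*

1. *$\nabla U(\theta)=\nabla W(\phi(\theta))$ and $U(\mathbf d(s)\theta)=\exp(3s/2)U(\theta)$;*
2. *$1\le U\le2$ and $\|\nabla U\|\le3$ on the unit sphere;*
3. *$W(v)-W(w)-\langle\nabla W(w),v-w\rangle\ge\frac14\|v-w\|^2$ for $\|v\|,\|w\|\le1$.*

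The proof is in Appendix A.

**Lemma 4.** *Let $\mu$ be as in Lemma 3 and $M\ge1$. There is $\nu_0=\nu_0(M)\ge1$ with the following property. Suppose that $\nu\ge\nu_0Z^8$, $\|e_i(0)\|\le M$, and $\dot e_i=f_i+\nu\phi(\theta_i)$ with $\|f_i\|\le MZ$ on $[0,t_1]$. Then, on $[\nu^{-1/2},t_1]$,*
$$\|\theta_i\|\le96MZ^5\nu^{3\delta-1},\qquad \|e_i-e_j\|\le96M\nu^{-1/20}. \tag{12}$$
*The lemma remains true if $Z$ is replaced throughout by a larger number.*

**Proof.** Put $V=\sum_i\zeta_iU(\theta_i)$, $r=\max_i\|\theta_i\|_{\mathbf d}$ and $\phi_i=\phi(\theta_i)$. We have
$$\dot\theta_i=\sum_ja_{ij}(f_j-f_i)+\nu\sum_ja_{ij}(\phi_j-\phi_i).$$

Suppose first that $r=1$. Then all $\phi_j$ lie in the unit ball, and some $\phi_i=\theta_i$ is a unit vector. Since $\sum_j\zeta_j\theta_j=0$, some $j$ has $\langle\phi_i,\phi_j\rangle\le0$, and so $\|\phi_i-\phi_j\|\ge1$. Lemma 3 and both parts of (1) give
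$$\sum_{i,j}\zeta_ia_{ij}\langle\nabla U(\theta_i),\phi_j-\phi_i\rangle\le\sum_{i,j}\zeta_ia_{ij}\Big(W(\phi_j)-W(\phi_i)-\tfrac14\|\phi_j-\phi_i\|^2\Big)\le-\frac1{4Z^2}.$$
The left side is homogeneous of degree $3/2+\mu$. Also, (2) gives $\|\nabla U(\theta_i)\|\le3r^{1/2}\exp(\delta|\ln r|)$. For every $r>0$, therefore,
$$\dot V\le-\frac{\nu}{4Z^2}r^{3/2+\mu}+6MZ^2r^{1/2}\exp(\delta|\ln r|).$$

Let $a=48MZ^4/\nu$, which is less than one for large $\nu_0$, and let $r_0=a^{1-2\delta}$. For $r\ge r_0$ we have $r^{1+\mu}\exp(-\delta|\ln r|)\ge a$. The second term is then at most half of the first in magnitude.

The function $R=(V/2)^{2/3}$ satisfies $R\le r\le2ZR$. Hence
$$\dot R\le-\frac{\nu}{24Z^2}R^{1+\mu}\qquad\text{whenever }R\ge r_0 .$$
For large $\nu_0$ we have $R(0)\le(2MZ)^2\le\nu$, and $r_0\ge1/\nu$. So $R$ enters $[0,r_0]$ by time $48Z^2\nu^{\delta-1}\ln\nu\le\nu^{-1/2}$ and stays there.

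From then on $r\le2Zr_0\le1$, and (2) yields $\|\theta_i\|\le(2Zr_0)^{1-\delta}\le2Za^{1-3\delta}$. This gives the first bound in (12). The second follows from Lemma 1, $Z\le\nu^{1/8}$ and $\delta\le1/50$. ∎

## 5 Admissible Homogeneity Degrees

### 5.1 Globally Homogeneous Distributed Observer

Write $E(t)=\max_i\|e_i(t)\|_{\mathbf d}$.

**Theorem 1.** *Fix a design satisfying Assumption 1, a number $\tau\in[0,\rho)$, and $\beta\in(0,\rho-\tau)$. There are $c>0$ and $\nu_0\ge1$, depending only on these data, with the following property. Let the graph be strongly connected, let $\gamma$ satisfy (10), and let*
$$\nu\ge\nu_0Z^8,\qquad |\mu|\big(\ln Z+\sqrt{\ln\nu}\big)\le c. \tag{13}$$
*Then (11) is ISS with respect to $q$. For $q=0$ we have $E(t)\le3E(0)$, and:*

- *if $\mu<0$, then $E(t)=0$ for $t\ge E(0)^{|\mu|}/(\beta|\mu|)$;*
- *if $\mu>0$, then $E(t)\le3(\beta\mu t)^{-1/\mu}$ for all $t>0$.*

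**Proof.** Fix $\beta'\in(\beta,\rho-\tau)$. We first find $T,q_0>0$ such that $E(0)\le1$ and $\|q_x\|,|q_{y,i}|\le q_0$ imply
$$E(t)\le3\ \text{ on }[0,T],\qquad E(T)\le\exp(-\beta'T). \tag{14}$$
The number $T\le1/4$ is chosen first, and the constants $K$ do not depend on it. Then $c$, $1/\nu_0$ and $q_0$ are taken small. We write $o(1)$ for quantities that vanish in this limit, uniformly in the graph, $\nu$, $\mu$ and the solution. In particular, $\mu=o(1)$.

*Step 1: synchronization.* While all $\|e_i\|\le2$, we have $\|f_i\|\le MZ$ for a fixed $M\ge1$. Indeed, (2) and (10) give $\|\Gamma_i\|\le\tau\max\{1,\|e_i\|^2\}$.

At a node maximizing $\|e_i\|$ we have $\langle e_i,\phi(\theta_i)\rangle\le0$. Thus $\max_i\|e_i\|$ grows at rate at most $MZ$, and it is at most $1+o(1)$ up to $t_0=\nu^{-1/2}$. By Lemma 4, there is $z$ with $\|z\|\le1$ and $e_i(t_0)=z+o(1)$ for all $i$.

Let $[t_0,t_1]\subset[t_0,T]$ be the maximal interval on which all $\|e_i-z\|\le\sqrt T$. The bounds (12) hold there.

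*Step 2: the coupling gains are nearly equal.* Put $\bar\nu=\nu^{1-\mu}$. We claim that, on $[t_0,t_1]$,
$$\nu\phi(\theta_i)=\bar\nu(1+\epsilon_i)\theta_i+v_i,\qquad |\epsilon_i|,\ \|v_i\|\le\epsilon=o(1), \tag{15}$$
with scalar $\epsilon_i(t)$. This is trivial for $\mu=0$.

If $\|\theta_i\|\le|\mu|\nu^{-1-3\delta}$, then (3) gives $\nu\|\phi(\theta_i)\|\le\nu\|\theta_i\|^{1-2\delta}\le|\mu|^{1/2}$. Also $\bar\nu\|\theta_i\|\le|\mu|$. So (15) holds with $\epsilon_i=0$.

Otherwise, (12) gives
$$\big|\ln\|\theta_i\|+\ln\nu\big|\le\Lambda:=3\delta\ln\nu+5\ln Z+\ln(96M/|\mu|).$$
By (3) and (13),
$$\big|\mu\ln\|\theta_i\|_{\mathbf d}+\mu\ln\nu\big|\le|\mu|\Lambda+2\delta|\mu|(\ln\nu+\Lambda)=o(1).$$
So (15) holds with $v_i=0$.

*Step 3: averaging.* Fix a unit vector $\ell$ and let $\xi_i=\langle\ell,e_i\rangle$. Uniformly for bounded $r$, we have $r\|g(r)-I\|\le r(\exp(\delta|\ln r|)-1)=o(1)$. Hence, on $[t_0,t_1]$,
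$$\langle\ell,f_i\rangle\le b_i:=\langle\ell,Az\rangle+\tau+K\sqrt T+\zeta_i^{-1}\big(\langle\ell,\bar H_iC_iz\rangle+K\sqrt T\|\bar H_i\|\big).$$
These constants satisfy $\sum_i\zeta_i|b_i|\le K$ and
$$\bar b:=\sum_i\zeta_ib_i\le\langle\ell,Fz\rangle+\tau+K\sqrt T.$$

Set $w_i=\bar b+\sqrt T-b_i$ and $\eta_i=(w_i-2\epsilon|w_i|)/\bar\nu$. Then
$$\bar\nu\,\zeta^\top\eta\ge\sqrt T-K\epsilon\ge0,\qquad Z^2\|\eta\|_\infty\le KZ^3/\bar\nu=o(1).$$
If $\langle\ell,\theta_i\rangle\le\eta_i$, then (15) with $\epsilon\le1/2$ gives $\dot\xi_i\le b_i+w_i+\epsilon=\bar b+\sqrt T+\epsilon$. Lemma 2 therefore applies. Since $\ell$ is arbitrary and $t_0=o(1)$,
$$\|e_i(t)-z-tFz\|\le(\tau+K\sqrt T)T+o(1)\quad\text{on }[t_0,t_1]. \tag{16}$$

For small $T$ this gives $\|e_i-z\|\le KT+o(1)<\sqrt T$, so $t_1=T$. By (8), $\|z+TFz\|\le1-\rho T+KT^2$. Hence
$$\|e_i(T)\|\le1-(\rho-\tau)T+KT^{3/2}+o(1),$$
and (14) follows from (2).

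*Step 4: iteration.* Equation (11) and the bound on $\Gamma_i$ in (10) are invariant under the rescaling
$$e(t)\mapsto\mathbf d(-s)e(\exp(-\mu s)t),$$
with $\Gamma_i$ and $q_x$ multiplied by $\bar{\mathbf d}(-s)$, and $q_y$ by $\exp(-s)$. Let $Q$ be the infimum of the values $\exp(s)$ for which the rescaled perturbations are bounded by $q_0$. By (2), $Q$ is at most a class-$\mathcal K$ function of $\|q\|_{L^\infty}$.

Put $E_k=\max\{E(0)\exp(-\beta'Tk),Q\}$. If $E(0)=0$, replace it by an arbitrarily small positive number. Repeated use of (14) gives $E(t)\le3E_k$ on consecutive intervals of lengths $TE_k^{-\mu}$. Until $E_k$ reaches $Q$, these lengths do not depend on $q$. This proves ISS and, for $q=0$, the bound $E(t)\le3E(0)$.

Let $q=0$. For small $\mu\neq0$ we have $T/(1-\exp(-|\mu|\beta'T))\le1/(\beta|\mu|)$. If $\mu<0$, the lengths thus sum to at most $E(0)^{|\mu|}/(\beta|\mu|)$. If $\mu>0$, those with $E_k>R$ sum to at most $R^{-\mu}/(\beta\mu)$, and we take $R=(\beta\mu t)^{-1/\mu}$. ∎

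**Remark 1.** Given $A$, $G_0$, $P$ and $\rho$, the sensors enter the constants only through $\sum_i\|\bar H_i\|$ and $\max_i\|C_i\|$. Every node may therefore carry a sensor, as long as these quantities stay bounded. The exponent 8 in (13) has not been optimized.

### 5.2 Sharpness of the Range

In this subsection $\gamma=0$ and $q=0$.

A *planar chain* of length $k$ has state space $\mathbb C^k\cong\mathbb R^{2k}$, the upper shift matrix $A$, and $G_0=\operatorname{diag}(0,\dots,k-1)$. Let node 1 alone measure $C_1x=x_1$. Let $\bar H_1=-h$ with $h\in\mathbb R^k$, and put
$$p_\kappa(s)=s^k+\kappa(h_1s^{k-1}+\dots+h_k).$$
Assume that $p_1$ is Hurwitz, so that all $h_j>0$. Take $P=P_0\otimes I_2$, where $P_0$ is any Lyapunov matrix of the corresponding real chain. The error field then commutes with multiplication by unit complex numbers.

**Theorem 2.** *Suppose that, for some $\kappa>0$, the polynomial $p_\kappa$ has a simple root $s_0$ with $\operatorname{Re}s_0>0$. There is $\zeta_*>0$ such that, on every strongly connected graph with $\zeta_1\le\zeta_*$ and for every $\nu\ge Z^8$, equation (11) has an escaping ray at*
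$$\mu=\frac{\ln(1/\kappa)}{\ln(1/\zeta_1)} .$$

**Proof.** Here $o(1)$ refers to $\zeta_1\to0$, which forces $Z\to\infty$ and $\mu\to0$. For $s=\lambda+\mathrm i\varpi$, put $J_s=sI+\mu\lambda G_0-A$. Since $g(1)=I$, equation (5) follows from
$$J_se_i=u_i+c_i\theta_i,\qquad C_1e_1=1,\qquad c_i=\nu\|\theta_i\|_{\mathbf d}^\mu, \tag{17}$$
where $u_1=-h/\zeta_1$ and $u_i=0$ for $i\ne1$. We solve (17) with Brouwer's theorem.

Write $p_\kappa(s)/s^k=(s-s_0)\chi(s)$. Choose a closed disc centered at $s_0$, inside the open right half-plane, on which $\chi\ne0$. Put $r_*=\max_lr_l$, and define $\bar c$ by $\bar c=\nu\bar c^{-\mu/r_*}$. For a small fixed $\epsilon>0$, let $\mathcal X$ consist of the points $(s,c_1,\dots,c_N)$ with $s$ in the disc and
$$|\kappa c_1/\bar c-1|\le\epsilon,\qquad |c_i/\bar c-1|\le\epsilon\quad(i\ne1).$$
For small $\zeta_1$, all $c_i\ge\nu^{1/2}\ge Z^4$ on $\mathcal X$, and $J_s$ and $J_s^{-1}$ are uniformly bounded.

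Fix a point of $\mathcal X$, and consider the linear equations $J_se_i=u_i+c_i\theta_i$ with arbitrary $u_i$. Let $\pi_i$ be the probability weights proportional to $\zeta_i/c_i$. Since $\sum_i\pi_ic_i\theta_i=0$, we have $J_s\sum_i\pi_ie_i=\sum_i\pi_iu_i$. By Lemma 1, the spread $D=\max\|e_i-e_j\|$ then satisfies
$$D\le KZ^{-2}\big(D+\max_i\|u_i\|\big).$$
Taking $u=0$ shows that the linear equations are uniquely solvable. For the vectors $u_i$ in (17), we obtain $D\le K/Z$, and so
$$e_i=-\hat\kappa J_s^{-1}h+o(1),\qquad c_i\theta_i=-\hat\kappa h-u_i+o(1),$$
where $\hat\kappa=\pi_1/\zeta_1=\kappa+O(\epsilon)+o(1)$.

Every coordinate of $\theta_i$ thus has modulus $\asymp1/\bar c$ if $i\ne1$, and $\asymp1/(\zeta_1\bar c)$ if $i=1$. By (4) and $\zeta_1^\mu=\kappa$, the numbers $c_i'=\nu\|\theta_i\|_{\mathbf d}^\mu$ satisfy
$$c_i'=\bar c(1+o(1))\quad(i\ne1),\qquad c_1'=\bar c\kappa^{-1}(1+o(1)).$$
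Moreover, $1-C_1e_1=p_\kappa(s)/s^k+O(\epsilon)+o(1)$. Therefore
$$s':=s-\frac{1-C_1e_1}{\chi(s)}=s_0+O(\epsilon)+o(1).$$

Choose $\epsilon$ small, and then $\zeta_*$ small. The continuous map $(s,c_i)\mapsto(s',c_i')$ sends the compact convex set $\mathcal X$ into itself. A fixed point solves (17). ∎

For every $k\ge3$ and every stabilizing $h$, the hypothesis holds with a small $\kappa<1$. Indeed, the roots of $p_\kappa$ are then asymptotic to the $k$-th roots of $-\kappa h_k$. So every such design fails at a positive degree of order $1/\ln(1/\zeta_1)$.

For negative degrees, take
$$k=5,\qquad h=(5/4,\ 5/2,\ 5/2,\ 5/4,\ 1). \tag{18}$$
Then $4p_1=(s+1)(4s^4+s^3+9s^2+s+4)$ is Hurwitz. As $\kappa\to\infty$, four roots of $p_\kappa$ tend to those of $5s^4+10s^3+10s^2+5s+4$. The third Hurwitz determinant of this quartic is $-25$, so it has a root with positive real part. The roots of $p_\kappa$ are simple for small $\kappa$, hence for all but finitely many $\kappa$. The hypothesis therefore also holds with some $\kappa>1$.

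Let $\mu^+$ be the supremum of the numbers $m$ such that (11) is globally asymptotically stable for all $\mu\in(0,m)$. Define $\mu^-$ in the same way with $(-m,0)$.

**Corollary 1.** *Take the design (18) and $\nu=\nu_0Z^8$, with $\nu_0$ from Theorem 1. As $N\to\infty$, both $\mu^+$ and $\mu^-$ have order*

- *$1/\ln N$ on every balanced graph;*
- *$1/N$ in the worst case over digraphs of in-degree at most two;*
- *$1/(N\ln N)$ in the worst case over all digraphs.*

**Proof.** Theorem 1 gives $\mu^\pm\ge1/(K\ln Z)$. Theorem 2 gives $\mu^\pm\le K/\ln(1/\zeta_1)$ for small $\zeta_1$. On balanced graphs, $\zeta_i=1/N$.

If all in-degrees are at most $D$, then $\zeta^\top\mathcal L=0$ gives $\zeta_j\ge\zeta_i/D$ whenever $a_{ij}=1$. Hence $Z\le ND^{N-1}$.

For matching examples, let each node $i\ge2$ receive from $i-1$, and apply the identity in (1) to the indicator of $\{1,\dots,j\}$. If each $i<N$ also receives from $N$, then $\zeta_{j+1}=\zeta_1+\dots+\zeta_j$, so $\zeta_1=2^{1-N}$. If each node also receives from all higher nodes, then $\zeta_{j+1}=(N-j)(\zeta_1+\dots+\zeta_j)$, so $\zeta_1=1/N!$. ∎

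The second term in (13) is already needed on three nodes. Take the undirected path with center 1 and ends 2 and 3, and the plant
$$\dot x_1=0,\qquad \dot x_2=x_3,\qquad \dot x_3=0,\qquad G_0=\operatorname{diag}(0,0,1).$$
Node 1 measures $(x_1,x_2)$. In design $\mathcal D_+$, nodes 2 and 3 measure $x_1$, and
$$H_1=\begin{pmatrix}1&0\\0&-3\\0&-3\end{pmatrix},\qquad H_{2,3}=\begin{pmatrix}-2\\0\\\pm1\end{pmatrix}.$$
In design $\mathcal D_-$, nodes 2 and 3 measure $x_2$, and
$$H_1=\begin{pmatrix}-3&0\\0&-1\\0&-7\end{pmatrix},\qquad H_{2,3}=\begin{pmatrix}\pm1\\-1\\2\end{pmatrix}.$$
In both designs $\bar H_i=H_i/3$ and $F=\operatorname{diag}(-1,F_0)$, where $F_0=\left(\begin{smallmatrix}-1&1\\-1&0\end{smallmatrix}\right)$ is Hurwitz. So (8) holds for small $\rho$ with $P=\operatorname{diag}(1,P_0)$, where $P_0$ is a Lyapunov matrix of $F_0$.

**Theorem 3.** *There are $\mu_1,K_1>0$ such that, whenever $0<|\mu|\le\mu_1$ and $\mu^2\ln\nu\ge K_1$, equation (11) has an escaping ray. This holds for $\mathcal D_+$ if $\mu>0$ and for $\mathcal D_-$ if $\mu<0$.*

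**Proof.** Here $o(1)$ refers to $\mu\to0$ with $\mu^2\ln\nu\to\infty$. Define a slow gain and a fast gain by
$$c_{\rm s}=\nu^{1/(1+\mu)},\qquad c_{\rm f}=\nu^{(1+\mu)/(1+2\mu)} .$$
Both tend to infinity, and $c_{\rm s}/c_{\rm f}=\nu^{-\mu^2/((1+\mu)(1+2\mu))}=o(1)$. They satisfy
$$\nu\|\theta\|_{\mathbf d}^\mu=\begin{cases}c_{\rm s}(1+o(1))&\text{if }\|\theta\|_{\mathbf d}\asymp c_{\rm s}^{-1},\\ c_{\rm f}(1+o(1))&\text{if }\|\theta\|_{\mathbf d}\asymp c_{\rm f}^{-1/(1+\mu)}.\end{cases} \tag{19}$$
Appendix B uses (19) to solve (5) with $\varpi=0$ and $\lambda=1+o(1)$. On that ray the stabilizing nodes have the fast gain, so they lose their weight in the average. ∎

**Remark 2.** For $\mathcal D_+$ and any fixed small $\mu>0$, every sufficiently large coupling gain produces solutions that blow up in finite time. The linear observer is stable for those same gains. The designs $\mathcal D_\pm$ use local injections that partly cancel, which (8) permits. We do not claim that every design has an upper limit on $\nu$.

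### 5.3 Locally Homogeneous Distributed Observer

Following Andrieu et al. (2008) and Lopez-Ramirez et al. (2018), Li et al. (2024) combine two degrees $\mu_0<0<\mu_\infty$. In (9), they replace $g$ and $\phi$ by
$$\tfrac12(g_0+g_\infty),\qquad \tfrac12(\phi_0+\phi_\infty), \tag{20}$$
where a subscript $k\in\{0,\infty\}$ indicates the degree $\mu_k$.

They assert global fixed-time stability for degrees near zero, under certain matrix inequalities. On a connected undirected graph, these inequalities hold for small $\rho$ and all small degrees if
$$P\succ0,\qquad PA+A^\top P-C^\top C\prec0,\qquad \bar H_i=-P^{-1}C_i^\top . \tag{21}$$
This is the choice they use to show feasibility.

**Theorem 4.** *On every connected undirected graph, there is a design for the planar chain of length four, with a sensor at each node, that satisfies (21) and has the following property. For every $\nu>0$ and all $\mu_0<0<\mu_\infty$ for which (20) is defined, the error equation with $\gamma=0$ and $q=0$ has a nonzero periodic solution.*

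**Proof.** Let $h=(100,100,100,90)^\top$ and $C_0x=x_1$. For the real chain, Appendix C gives $P_0\succ0$ with
$$P_0h=C_0^\top,\qquad P_0A+A^\top P_0-C_0^\top C_0\prec0 .$$
Take $P=P_0\otimes I_2$ and $C_i=C_0/\sqrt N$. Then (21) holds, and $H_iC_i=-hC_0$ because $\zeta_i=1/N$.

We look for a solution with $e_1=\dots=e_N=v$, on which the coupling vanishes. With $R=|v_1|/\sqrt N$ and $v_5:=0$, the error equation is
$$\dot v_j=v_{j+1}-\tfrac12\big(R^{j\mu_0}+R^{j\mu_\infty}\big)h_jv_1,\qquad j=1,\dots,4 .$$
Freeze $R$ and put $\sigma=R^{\mu_0-\mu_\infty}$. The eigenvalues of the resulting linear system are $R^{\mu_\infty}$ times the roots of
$$s^4+a_1s^3+a_2s^2+a_3s+a_4,\qquad a_j=\tfrac12(1+\sigma^j)h_j .$$
This polynomial vanishes at $\mathrm i\sqrt{a_3/a_1}$ exactly when
$$\Psi(\sigma):=a_2-\frac{a_3}{a_1}-\frac{a_1a_4}{a_3}=0 .$$
We have $\Psi(1)=100-1-90=9$ and $\Psi(1/2)=62.5-0.75-63.75=-2$. So $\Psi(\sigma_*)=0$ for some $\sigma_*\in(1/2,1)$.

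Take $R=\sigma_*^{1/(\mu_0-\mu_\infty)}$. The frozen system has an eigenvalue $\mathrm i\varpi\ne0$. By observability, its eigenvector $v^*$ has $v_1^*\ne0$, so we may scale it to $|v_1^*|=R\sqrt N$. Along $v(t)=\exp(\mathrm i\varpi t)v^*$, the modulus $|v_1|$ is constant. Hence $v(t)$ also solves the nonlinear equation. ∎

The proof in Li et al. (2024) first fixes an intermediate region of errors and then lets the degrees tend to zero. However, the region in which neither degree dominates grows as the degrees shrink, and the orbit above lies in it. Across that region, the relevant linear systems are
$$\dot e_i=Ae_i+\tfrac12\big(I+\sigma^{G_0+I}\big)H_iC_ie_i+\tfrac\nu2(1+\sigma)\theta_i,\qquad \sigma\in[0,1], \tag{22}$$
with $0^{G_0+I}=0$. Their inequalities test the injection gains only at $\sigma=0$ and $\sigma=1$.

**Proposition 1.** *Fix a design, a graph and $\nu$, and let $\gamma=0$ and $q=0$. If (22) is asymptotically stable for every $\sigma\in[0,1]$, then the error equation of the observer (20) is globally fixed-time stable for all $\mu_0<0<\mu_\infty$ close enough to zero.*

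**Proof.** For $s\in\frac12\mathbb Z$, let $k=\infty$ if $s>0$ and $k=0$ otherwise, and let $l$ be the other index. Put
$$\Omega_s=\{e:\max_i\|\mathbf d_k(-s)e_i\|\le1\},\qquad \sigma=\exp((\mu_l-\mu_k)s)\le1 .$$
Rescale the state by $\mathbf d_k(-s)$ and time by $\exp(\mu_ks)$. The two corrections become
$$\tfrac12\big(g_k(|\omega_i|)+\sigma^{G_0+I}g_l(|\omega_i|)\big)H_i\omega_i,\qquad \tfrac\nu2\big(\|\theta_i\|_{\mathbf d_k}^{\mu_k}+\sigma\|\sigma^{-G_0}\theta_i\|_{\mathbf d_l}^{\mu_l}\big)\theta_i .$$
By (3), $\big|\ln\|\sigma^{-G_0}\theta\|_{\mathbf d_l}\big|\le K(|\ln\sigma|+|\ln\|\theta\||)$. As the degrees tend to zero, the rescaled field therefore converges to (22), uniformly in $\sigma\in(0,1]$ and on bounded sets.

By compactness, the systems (22) are uniformly exponentially stable. So there is $T$ such that, for small degrees, every rescaled solution starting in $\Omega_0$ stays in a fixed ball on $[0,T]$ and ends in $\frac12\Omega_0$.

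By (2), the original solution passes from $\Omega_s$ to $\Omega_{s-1/2}$ in time $T\exp(-|\mu_ks|)$, and meanwhile stays in a fixed multiple of $\Omega_s$. These times have a finite sum over $\frac12\mathbb Z$. This proves stability and a uniform bound on the settling time. ∎

### 5.4 An Upgrade with a Network-Independent Range

Theorems 2 and 3 suggest two changes to (9): adjust the power of $\zeta_i$, and couple each coordinate separately. With $\alpha_l=1+\mu/r_l$, define coordinate $l$ of observer $i$ by
$$\dot{\hat x}_{i,l}=\big(A\hat x_i+Bu+\gamma(t,\hat x_i)\big)_l+\zeta_i^{-\alpha_l}\big(g(|\omega_i|)\bar H_i\omega_i\big)_l+\nu\lceil\theta_{i,l}\rfloor^{\alpha_l}. \tag{23}$$
This observer has the same homogeneity as (9), and it reduces to the same linear observer at $\mu=0$.

**Proposition 2.** *For every design satisfying Assumption 1, there are $\mu_1,\tau_1,\nu_1>0$ with the following property. Let the graph be strongly connected, $\nu\ge\nu_1Z^{16}$ and $|\mu|\le\mu_1$, and let $\gamma$ satisfy (10) with $\tau\le\tau_1$. Then the error equation of (23) is ISS. For $q=0$, it is globally finite-time stable if $\mu<0$, and it enters every neighborhood of zero in a time independent of the initial state if $\mu>0$.*

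**Proof.** We adapt the proof of Theorem 1, with $o(1)$ now referring to $\mu_1,1/\nu_1,q_0\to0$. Redefine $E$ as the maximum of $\|\cdot\|_{\mathbf d}$ over the smallest coordinate box containing all $e_i$. This function is homogeneous, and $E\asymp\max_i\|e_i\|_{\mathbf d}$ by (4).

While the errors are bounded, each coordinate obeys a scalar equation with coupling degree $\alpha_l-1$ and forcing $|f_{i,l}|\le KZ^2$. The box therefore grows by $o(1)$ before $t_0=\nu^{-1/2}$. Apply Lemma 4 to each coordinate, with $n=1$, $G_0=0$ and $Z^2$ in place of $Z$. It shows that the box has diameter $o(1)$ from $t_0$ on. This gives $z$ and $[t_0,t_1]$ as in Step 1. Step 2 is not needed.

For Step 3, fix a coordinate $l$ and a sign, and write $\alpha=\alpha_l$. On $[t_0,t_1]$ we have $\pm f_{i,l}\le b_0+\zeta_i^{-\alpha}b_i$, where
$$b_0=\pm(Az)_l+K(\tau+\sqrt T),\qquad b_i=\pm(\bar H_iC_iz)_l+K\sqrt T\quad(1\le i\le S),$$
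and $b_i=0$ for relays. Put
$$y=\sum_{i=1}^Sb_i+\sqrt T,\qquad \eta_i=\big\lceil(y-\zeta_i^{-\alpha}b_i)/\nu\big\rfloor^{1/\alpha}.$$
Then $\pm\theta_{i,l}\le\eta_i$ implies $\pm\dot e_{i,l}\le b_0+y$, and $Z^2\|\eta\|_\infty=o(1)$. Moreover,
$$\nu^{1/\alpha}\zeta^\top\eta=\sum_{i=1}^S\lceil\zeta_i^\alpha y-b_i\rfloor^{1/\alpha}+\Big(1-\sum_{i=1}^S\zeta_i\Big)\lceil y\rfloor^{1/\alpha}.$$
The right side is a continuous function of a fixed number of bounded variables, and it equals $\sqrt T$ at $\alpha=1$. It is therefore positive for small $\mu_1$, uniformly in the graph and $\nu$.

Lemma 2 now gives (16) with $K\tau$ in place of $\tau$. Choose $\tau_1$ so that $K\tau_1\le\rho/2$. Then (14) holds with $\beta'=\rho/4$, and Step 4 applies unchanged. ∎

## 6 Conclusion

For a nilpotent linear part and a coupling gain above a polynomial threshold in $Z$, the upgrade (9) is guaranteed to work for degrees of order $1/(\ln Z+\sqrt{\ln\nu})$. Exact diverging solutions show that neither term can be improved for all designs. Both restrictions come from the way (9) reweights the network average, and the upgrade (23) avoids them. For the two-degree observer, small degrees and the published inequalities do not suffice, while stability of the whole family (22) does for linear plants. The least sufficient coupling gain and the non-nilpotent case are not determined here.

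## Appendix A

We prove Lemma 3 by superposing threshold functions, in the manner of the entropies of Kruzhkov (1970):
$$U(\theta)=\int_{\mathbb R}\big(\|\mathbf d(-s)\theta\|-1\big)_+\exp(\tfrac32s)\,ds,$$
$$W(w)=\int_{\mathbb R}\big(\|\bar{\mathbf d}(-s)w\|-1\big)_+\exp\big((\tfrac32+\mu)s\big)\,ds .$$
A shift of $s$ shows that $U$ is $\mathbf d$-homogeneous of degree $3/2$, and that $W$ is $\bar{\mathbf d}$-homogeneous of degree $3/2+\mu$.

Let $n_s$ be the gradient of $x\mapsto\|\mathbf d(-s)x\|$. It depends only on the direction of $x$. For $w=\phi(\theta)\ne0$, both integrands are positive exactly for $s<\sigma:=\ln\|\theta\|_{\mathbf d}$. Since $w$ is a positive multiple of $\theta$,
$$\nabla U(\theta)=\int_{-\infty}^{\sigma}n_s(\theta)\exp(\tfrac32s)\,ds=\int_{-\infty}^{\sigma}n_s(w)\exp(\tfrac32s)\,ds=\nabla W(w).$$

Near the unit sphere and for $s\le0$, inequality (2) bounds $n_s$ and its derivative by $K\exp(-(1+3\delta)s)$. This is integrable against $\exp(3s/2)$. Also, $\sigma$ solves $\|\bar{\mathbf d}(-\sigma)w\|=1$, so it is smooth in $(w,\mu)$. Differentiation under the integrals is therefore justified, and $U$, $\nabla U$ and $\nabla^2W$ are jointly continuous in the point of the sphere and in $\mu$. By homogeneity and (2), both gradients tend to zero at the origin, so $U,W\in C^1$.

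For $\mu=0$ we have $U=W=\frac43\|\cdot\|^{3/2}$. On the unit sphere this gives $U=4/3$, $\|\nabla U\|=2$ and $\nabla^2W\succeq I$. For small $|\mu|$, item 2 follows, and $\nabla^2W\succeq\frac12I$ on the sphere.

For $\|z\|=1$ and $s\le0$, homogeneity and (2) give
$$\langle v,\nabla^2W(\bar{\mathbf d}(s)z)v\rangle\ge\tfrac12\exp\big((\tfrac32+\mu)s\big)\|\bar{\mathbf d}(-s)v\|^2\ge\tfrac12\|v\|^2 .$$
Integration along a segment proves item 3. The segment may pass through the origin, because $W\in C^1$.

## Appendix B

We complete the proof of Theorem 3. In both cases below, the block structure of $P$ gives $\|\theta_2\|_{\mathbf d}=\|\theta_3\|_{\mathbf d}$, so the equations of node 3 follow from those of node 2. Write $c_i=\nu\|\theta_i\|_{\mathbf d}^\mu$.

*Design $\mathcal D_+$, with $\mu>0$.* Take $e_1=(1+u,0,0)$ and $e_{2,3}=(1,\pm v,\pm w)$. Then $\theta_1=(-2u,0,0)$ and $\theta_2=(u,-v,-w)$. Equation (5) becomes
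$$c_2u=\lambda+2,\qquad (c_2+(1+\mu)\lambda)w=1,\qquad (c_2+\lambda)v=w,$$
$$\lambda=(1+u)^\mu-\frac{2c_1u}{1+u}.$$

Let $(\lambda,c_2/c_{\rm f})\in[\frac12,2]^2$. The first line defines positive numbers $u,w\asymp1/c_{\rm f}$ and $v\asymp1/c_{\rm f}^2$. Then $c_1=\nu(2u)^\mu\le Kc_{\rm s}$, so the right side $\lambda'$ of the second line is $1+o(1)$.

Since $\mu>0$, relation (4) gives $\|\theta_2\|_{\mathbf d}\asymp c_{\rm f}^{-1/(1+\mu)}$. By (19), $c_2':=\nu\|\theta_2\|_{\mathbf d}^\mu=c_{\rm f}(1+o(1))$. The continuous map $(\lambda,c_2)\mapsto(\lambda',c_2')$ sends the rectangle into itself, and a fixed point solves (5).

*Design $\mathcal D_-$, with $\mu<0$.* Take $e_1=(0,1+u,y+w)$ and $e_{2,3}=(\pm v,1,y)$. Then $\theta_1=(0,-2u,-2w)$ and $\theta_2=(-v,u,w)$. The equations of node 2 are $y=\lambda+1-c_2u$ and
$$(\lambda+c_2)v=1, \tag{B1}$$
$$(1+\mu)\lambda(\lambda+1-c_2u)=2+c_2w. \tag{B2}$$
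The first equation of node 1 is trivial. Subtracting the equations of node 2 from its other two gives
$$((1+\mu)\lambda+2c_1+c_2)w=-2-7(1+u)^{1+2\mu}, \tag{B3}$$
$$u=\frac{w+1-(1+u)^{1+\mu}}{\lambda+2c_1+c_2}. \tag{B4}$$

Let $(\lambda,c_1/c_{\rm f},c_2/c_{\rm s})\in[\frac12,2]^3$ and $|u|\le c_{\rm f}^{-3/2}$. Equations (B1) and (B3) define $v\asymp1/c_{\rm s}$ and $|w|\asymp1/c_{\rm f}$. The right side $u'$ of (B4) is then $O(c_{\rm f}^{-2})$. Since $c_2u$ and $c_2w$ are $o(1)$, the positive root $\lambda'$ of the quadratic (B2) is $1+o(1)$.

For $-1/3\le\mu<0$, relation (4) gives $\|\theta_1\|_{\mathbf d}\asymp c_{\rm f}^{-1/(1+\mu)}$ and $\|\theta_2\|_{\mathbf d}\asymp1/c_{\rm s}$. By (19), the updated gains $c_i'=\nu\|\theta_i\|_{\mathbf d}^\mu$ are $c_1'=c_{\rm f}(1+o(1))$ and $c_2'=c_{\rm s}(1+o(1))$. The continuous map $(\lambda,c_1,c_2,u)\mapsto(\lambda',c_1',c_2',u')$ sends the box into itself, and a fixed point solves (5).

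## Appendix C

We use the following form of the Kalman–Yakubovich–Popov lemma (Khalil (2002), Lemmas 6.1 and 6.3). Let $(A_1,b,c^\top)$ be a minimal realization of a scalar transfer function $\Phi$, with $A_1$ Hurwitz. Suppose that $\operatorname{Re}\Phi(\mathrm i\varpi)>0$ for all real $\varpi$, and that $\lim_{\varpi\to\infty}\varpi^2\operatorname{Re}\Phi(\mathrm i\varpi)>0$. Then there is $P_0\succ0$ with $P_0b=c$ and $P_0A_1+A_1^\top P_0\prec0$.

Take $A_1=A-\frac12hC_0$, $b=h$ and $c=C_0^\top$. Then
$$\Phi(s)=\frac{100s^3+100s^2+100s+90}{D(s)},\qquad D(s)=s^4+50s^3+50s^2+50s+45 .$$
The polynomial $D$ is Hurwitz, since its coefficients are positive and $\Psi(0)=4>0$. A common root of the numerator and $D$ would be a root of $s^4$, and $D(0)\neq0$. So the realization is minimal.

With $x=\varpi^2$,
$$\frac{|D(\mathrm i\varpi)|^2}{100}\operatorname{Re}\Phi(\mathrm i\varpi)=49x(x-1)^2+\big(48.9x^2-89x+40.5\big).$$
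The quadratic has discriminant $-0.8$, so the right side is positive for $x\ge0$. Also $\varpi^2\operatorname{Re}\Phi(\mathrm i\varpi)\to4900$. The lemma gives $P_0h=C_0^\top$ and
$$P_0A+A^\top P_0-C_0^\top C_0=P_0A_1+A_1^\top P_0\prec0 .$$
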